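# When Can Offline Reinforcement Learning Be Tuned Offline?

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for offline policy selection (OPS) have hyperparameters and assumptions of their own, so using one creates a second selection problem. We show that this regress ends if the methods may be rerun on relabeled rewards. Suppose we are given $M$ arbitrary methods that read $n$ logged transitions per step. An unknown one of them compares policies correctly, for every reward function, in the environment at hand. We give a hyperparameter-free procedure that calls the methods as black boxes and uses $\tilde O(H^2n^2)$ episodes. It matches the accuracy of the good method up to a factor polynomial in the horizon $H$ and the action overlap. The exponent of $n$ is optimal: there are two problem classes, each solved with $\tilde O(n)$ episodes, whose union needs $n^{2-o(1)}$. The same argument characterizes when such a method exists, namely when occupancy ratios can be learned. Finally, under all-policy coverage, we show that training algorithms that output only a policy can be tuned at a cost nearly linear in $n$. Without relabeling, both problems require exponentially many episodes.

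## 1 Introduction

A supervised learner who does not know which of $M$ algorithms suits a problem can run all of them and validate, at a cost logarithmic in $M$. This works whatever the algorithms are. Offline reinforcement learning (RL) has no comparable tool.

Liu, Nagarajan, Patterson and White (2026) study this gap by treating hyperparameter selection as *offline policy selection* (OPS): each algorithm is trained once, and logged data are used to choose among the resulting policies. They prove that OPS is as hard as off-policy evaluation (OPE) in the worst case, and hence exponentially hard. Every efficient OPS method therefore rests on assumptions. They also observe that these methods need tuning themselves, and they ask how several of them might be combined.

Existing answers require candidates of a particular form. There are procedures for value functions (Xie and Jiang, 2021; P. Liu et al., 2025), nested function classes (Lee et al., 2022), estimators ordered by bias (Su et al., 2020), and occupancy ratios (van der Laan et al., 2026). This leaves two questions. *If one of several arbitrary methods works, can we do nearly as well without knowing which?* If so, *how much additional data does this ignorance cost?*

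If a method "works" whenever it happens to be right for the true reward, the first answer is no. One of two constant methods is always right in that sense. We ask instead that it be suited to the dynamics, so that it would remain right if the rewards were changed. This condition is useful because rewards, unlike dynamics, can be changed offline.

Our first contribution answers both questions for methods that read rewards from a buffer of transitions. Any such methods can be combined, with quadratically more data (Theorem 1), and no procedure achieves a smaller exponent (Theorem 2). The idea is to present a Bellman residual to each method as if it were a reward. Whenever a method reacts to it, we convert that reaction into an improvement of the value function. This is safe even if the method is wrong.

Our second contribution is a characterization. For covered policies, a sample efficient method of this kind exists if and only if occupancy ratios can be learned with polynomially many samples (Theorem 3).

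Our third contribution concerns the training algorithms themselves. Under all-policy coverage, we tune black-box algorithms that output only policies, using $\tilde O(Hn)$ episodes and a validation set (Theorem 4). Selecting among their outputs alone takes exponentially many episodes under the same assumptions (Proposition 5). Hyperparameter selection can thus be exponentially easier than the OPS problem used to model it.

## 2 Background

We consider finite MDPs with horizon $H$, initial state $s_0$, disjoint layers of states and $A$ actions. None of our upper bounds depends explicitly on the number of states. The transition at step $h\in\{0,\dots,H-1\}$ is $X_h=(S_h,A_h,S_{h+1})$. A *reward model* assigns to each transition a distribution on $[0,1]$, from which $R_h$ is drawn independently. Policies are Markov, and $J(\pi)=\mathbb E^\pi\sum_hR_h$. We write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$.

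The data are independent episodes of a **known** behavior policy $\pi_b$, and $\mathbb E^b$ is the expectation under $\pi_b$. An *environment* consists of the dynamics and $\pi_b$, without the rewards. Let $d_h^\pi$ and $\mu_h$ be the laws of $X_h$ under $\pi$ and $\pi_b$. The *occupancy ratio* is $w_h^\pi=d_h^\pi/\mu_h$. Norms and inner products at step $h$ are taken under $\mu_h$.

The candidate set $\Pi$ is finite and independent of the data used for selection. An OPS algorithm is $(\varepsilon,\delta)$-*sound* if, with probability at least $1-\delta$, it returns a candidate whose value is within $\varepsilon$ of the best. The notation $\tilde O$ hides polylogarithmic factors in the sample sizes, $M$, $H$, $|\Pi|$ and $1/\delta$.

## 3 On the Sample Complexity of Combining OPS Methods

In this section we assume action coverage: $\pi(a|s)\le B\pi_b(a|s)$ for all $\pi\in\Pi$. For a given $\pi$, let $\rho_h=\pi(A_h|S_h)/\pi_b(A_h|S_h)$.

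A *batch of size $n$* contains $n$ labeled transitions $(X_h,R_h)$ for each $h$, together with $n$ reward-free episodes, all independent. It can be cut from $n(H+1)$ logged episodes. A *selector* is any randomized map that takes a batch and a policy $\pi$, and outputs $1$ to prefer $\pi$ or $0$ to prefer $\pi_b$.

**Definition 1 (Robust selector).** A selector is $\varepsilon$-*robust* for $\pi$ in an environment if, for every reward model with $|J(\pi)-J(\pi_b)|>\varepsilon$, it prefers the better policy with probability at least $2/3$.

This is $(\varepsilon,1/3)$-soundness on $\{\pi,\pi_b\}$, required for all rewards but only in the one environment at hand. An OPE method becomes a selector by comparing its estimate with the average logged return. Robust examples include tabular plug-in estimators and marginalized importance sampling with any ratio learner whose assumptions hold. Bellman completeness of a function class for one reward does not by itself give robustness.

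### 3.1 Selectors as Subroutines for Regression

We first isolate a statement about supervised learning. Let $X\sim\mu$ and $Y\in[0,1]$. Suppose $f(x)=\mathbb E[Y|X=x]$ lies in $[0,\beta]$ for a known $\beta\le1$.

A *test* $\Phi$ is a randomized map from $n$ points $x_i$ with labels $\sigma_i\in\{\pm1\}$, and an independent side input, to $\{0,1\}$. Let $\Psi_\Phi(z)$ be its probability of returning $1$ when the labeled points are independent, $x_i\sim\mu$, and $\mathbb E[\sigma_i|x_i]=z(x_i)$. For a predictor $g$, define
$$
\Delta_\Phi(g)=\Psi_\Phi\big((f-g)/2\big)-\Psi_\Phi\big((g-f)/2\big).
$$
This measures how well $\Phi$ distinguishes the residual of $g$ from its negative.

A *block* consists of $n$ draws $(X_i,Y_i)$ and a side input. We can estimate $\Delta_\Phi(g)$ from blocks without knowing $f$, by drawing labels with means $\pm(Y_i-g(X_i))/2$.

**Algorithm 1: Regression against tests.** Start from $g=0$. Repeat the following at most $T=72n\lceil\log_2(2/\delta)\rceil$ times, and then return $g$.

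1. *Audit.* From fresh blocks, estimate $\Delta_\Phi(g)$ for each of the $M$ tests to within $1/12$, each with failure probability $\delta/(2MT)$. If all estimates have magnitude below $1/4$, return $g$. Otherwise choose $\Phi$ with $|\hat\Delta_\Phi|\ge1/4$.
2. *Probe.* Take a fresh block. Draw $t$ uniformly from $[-\frac12,\frac12]$ and $I$ uniformly from $\{1,\dots,n\}$. Draw $n$ independent label vectors, whose entries are independent with means $p_i=t(Y_i-g(X_i))$, and $n$ independent seeds for $\Phi$. Let $\Phi^k(x,\pm)$ be the output of $\Phi$ on this block with the $k$th label vector and seed, after the $I$th labeled point is replaced by $(x,\pm1)$. Set
$$
U(x)=\tfrac12\sum_{k=1}^n\big(\Phi^k(x,+)-\Phi^k(x,-)\big).
$$
3. *Update.* Set $g\leftarrow\operatorname{clip}_{[0,\beta]}\big(g+\operatorname{sign}(\hat\Delta_\Phi)\,U/(6n)\big)$.

**Lemma 1 (Regression against tests).** *For any $M$ tests, which may depend on the current $g$, Algorithm 1 uses $O(n\log^2(2Mn/\delta))$ blocks. With probability at least $1-\delta$, its output satisfies $|\Delta_\Phi(g)|<1/3$ for every test.*

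The function $U$ records how one label influences the test. Its expected correlation with the residual is exactly $\Delta_\Phi(g)$, while its expected squared norm is at most $n$. Each update therefore reduces the expected squared error by $\Omega(1/n)$. Nothing here requires the test to be correct about anything. All proofs are in Appendix B.

### 3.2 Any Selectors Can Be Combined

We now run fitted evaluation, with the selectors in place of a function class.

**Algorithm 2: Combining selectors $\mathcal L_1,\dots,\mathcal L_M$.** For each $\pi\in\Pi$, do the following.

1. For $h=H-1,\dots,0$, form the target $Y_h=R_h+\rho_{h+1}g_{h+1}(X_{h+1})$, where the second term is zero at the last step. Run Algorithm 1 on $(X_h,Y_h/(BH))$ with fresh episodes, $\beta=(H-h)/(BH)$ and failure probability $\delta/(2H|\Pi|)$. Let $g_h$ be $BH$ times its output.

   The $j$th test gives reward $(1+\sigma_i)/2$ to the transition $x_i$ at step $h$. It fills the rest of a batch from the side input, with zero rewards, and calls $\mathcal L_j$ on this batch and $\pi$.
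2. Let $\hat J(\pi)$ be the average of $\sum_h\big(R_h+(\rho_h-1)g_h(X_h)\big)$ over $N$ fresh episodes.

Return the policy with the largest $\hat J$.

**Theorem 1 (Upper bound for combining selectors).** *For any selectors with batch size $n$, Algorithm 2 uses*
$$
O\big(H^2n^2\log^2(2MHn|\Pi|/\delta)\big)+N
$$
*episodes and polynomially many calls to the selectors. Suppose that, for each $\pi\in\Pi$, at least one selector is $\varepsilon$-robust for $\pi$. Then with probability at least $1-\delta$,*
$$
\max_{\pi\in\Pi}|\hat J(\pi)-J(\pi)|\le4BH^2\Big(\varepsilon+\sqrt{\log(4|\Pi|/\delta)/N}\Big).
$$
*The returned policy is within twice this amount of the best candidate.*

The algorithm does not take $\varepsilon$ as input, so the bound holds with the best $\varepsilon$ available in the list. The good selector may differ between policies, and the others may behave arbitrarily. We make no separate assumption of state coverage, realizability or completeness.

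The case $M=1$ is also informative. Liu et al. (2026) obtain OPE from OPS by changing the MDP. Theorem 1 obtains it in the same environment, by changing only the rewards.

### 3.3 The Quadratic Cost Is Necessary

One might hope for an additive $\log M$ cost, as in supervised learning. This is impossible even for two methods whose descriptions are fully known.

**Theorem 2 (Lower bound for combining selectors).** *Fix $\eta\in(0,1)$ and $p\ge1$. For every sufficiently large $n$ there are a horizon $H=\Theta(\log n)$, a policy $\pi$, and two classes of environments $\mathcal E_+$ and $\mathcal E_-$, with two actions and uniform $\pi_b$, such that the following hold.*

1. *For each $\theta\in\{+,-\}$, a single selector with batch size $n$ is $H^{-p}$-robust for $\pi$ throughout $\mathcal E_\theta$.*
2. *Any OPS algorithm that is $(1/4,1/3)$-sound on $\{\pi,\pi_b\}$, for all environments in $\mathcal E_+\cup\mathcal E_-$ and all reward models, needs more than $n^{2-\eta}$ episodes.*

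For $p=3$, Theorem 1 achieves vanishing regret on this union with $n^2\operatorname{polylog}n$ episodes. The exponent $2$ is therefore exact.

In the construction, states carry bits encrypted by a key of length about $n^2$, and each state leaks one entry of the key. By the birthday paradox, $n$ samples suffice to decrypt a few isolated bits, which is all that either selector needs. Deciding between the selectors requires decrypting many bits of the same state.

### 3.4 Implication: Robust OPS Is Equivalent to Ratio Learning

Learning $w^\pi$ is a familiar sufficient condition for OPE. Lemma 1 shows that it is also necessary for robust OPS.

**Theorem 3 (Characterization of robust OPS).** *Consider environments in which $w_h^\pi\le C$ for all $h$.*

1. *Suppose an algorithm uses $n$ reward-free episodes and, with probability at least $5/6$, returns functions $\hat w_h$ with values in $[0,C]$ and $\max_h\|\hat w_h-w_h^\pi\|_1\le\gamma$. Then it yields an $H(\gamma+3C/\sqrt n)$-robust selector with batch size $n$.*
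2. *For every selector with batch size $n\ge C^2/\varepsilon^2$, there is an algorithm that uses $\tilde O\big((H^2+B^2C/\varepsilon)n^2\big)$ reward-free episodes and has the following property. In every environment where the selector is $\varepsilon$-robust for $\pi$, with probability at least $1-\delta$ it returns $\hat w$ with*
$$
\max_h\|\hat w_h-w_h^\pi\|_1\le20H\sqrt{C\varepsilon}.
$$

The condition on $n$ is harmless, since a selector can ignore surplus data. Thus, on any class of environments with polynomially bounded $B$ and $C$, robust OPS has polynomial sample complexity if and only if ratio learning does. The equivalence is statistical, as the algorithm in part 2 takes exponential time. Its estimates are functions of the whole transition $X_h$.

## 4 Hyperparameter Selection for Training Algorithms

### 4.1 The Tuning Problem

A *training algorithm* $\mathcal A$ takes a set $D$ of $n$ reward-free episodes and a reward function $r(s,a)\in[0,1]$, which it may query anywhere. It outputs a policy and need not expose a critic or a model. Each hyperparameter setting counts as a separate algorithm.

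In this section the true reward function is known, and we assume *all-policy coverage*: $w_h^\pi\le C$ for every policy $\pi$ and step $h$.

**Definition 2 (Robust training algorithm).** $\mathcal A$ is $\varepsilon$-*robust* in an environment if, for every reward function $r'$ and every $h$,
$$
\mathbb E\big[v^*_{r'}(S_h)-v_{r'}^{\mathcal A(D,r')}(S_h)\big]\le\varepsilon,
$$
where $S_h$ comes from a behavior episode independent of $D$.

Here $v^\pi_{r'}$ and $v^*_{r'}$ are the value function of $\pi$ and the optimal value function. The definition is a reward-free guarantee from the logged states. Under coverage, standard error propagation gives it for planning with a well-specified model class, and for fitted Q-iteration in a low-rank MDP with known features.

### 4.2 A Sound Tuning Algorithm with Holdout Validation

To evaluate $\pi$, we add corrections $c_h$ to the reward that compensate the behavior policy for departing from $\pi$. Given $c_{h+1},\dots,c_{H-1}$, define
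$$
Z_h=r(S_h,A_h)+\sum_{t>h}(r+c_t)(S_t,A_t),\qquad Q_h(s,a)=\mathbb E^b[Z_h|S_h=s,A_h=a],
$$
and the advantage $\alpha_h(s,a)=Q_h(s,a)-Q_h(s,\pi_b)$. This advantage belongs to the behavior policy, so an estimate of it can be validated on logged episodes.

**Algorithm 3: Evaluating $\pi$ with $\mathcal A_1,\dots,\mathcal A_M$.** For $h=H-1,\dots,0$, do the following.

1. *Elicit* estimates of $\alpha_h$ from each algorithm. To do so, offer a bonus for one action and bisect, at all states simultaneously, on the bonus at which the algorithm switches.
2. *Validate* these estimates on $N$ fresh episodes, and keep one of them, $f_h$.
3. *Correct* the reward with $c_h(s,a)=\operatorname{clip}_{[-H,H]}\big(f_h(s,\pi)-f_h(s,a)\big)$.

Return the average $\hat J(\pi)$ of $\sum_h(r+c_h)(S_h,A_h)$ over $N$ fresh episodes. Appendix B.5 specifies steps 1 and 2.

**Theorem 4 (Tuning training algorithms).** *Suppose at least one of the algorithms is $\varepsilon$-robust, and let $N\ge2$. Algorithm 3 evaluates all $\pi\in\Pi$ using $\tilde O(H(n+N))$ episodes and polynomially many calls. With probability at least $1-\delta$,*
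$$
\max_{\pi\in\Pi}|\hat J(\pi)-J(\pi)|=O\Big(ACH^3\Big(\varepsilon\log N+\sqrt{\log(2MH|\Pi|/\delta)/N}\Big)\Big).
$$

To select hyperparameters, train each setting on a separate portion of the data and let $\Pi$ contain the outputs. Maximizing $\hat J$ then has regret at most twice this bound.

### 4.3 Why Relabeling Is Needed

**Proposition 5 (Exponential lower bounds).** *Let $H\ge3$. In each case below, there are two methods such that $(1/4,1/3)$-sound selection between two policies needs more than $3^{H-3}$ episodes. This holds with $B=3$ and all-policy coverage $C=9$.*

1. *One of two selectors is always correct for the true reward, but need not be robust.*
2. *One of two OPE methods is $\varepsilon$-accurate for every reward from $O(H^2/\varepsilon^2)$ episodes, but reads rewards attached to whole episodes.*
3. *One of two black-box training algorithms is $0$-robust, but they may be run only on the true reward.*

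So neither robustness nor the batch format can be dropped from Theorem 1, and reruns cannot be dropped from Theorem 4.

### 4.4 Comparison to Existing Methods

| Method | Candidates | Main requirement |
|---|---|---|
| BVFT (Xie and Jiang, 2021) | Value functions | Realizability and pushforward coverage |
| LSTD-Tournament (P. Liu et al., 2025) | Value functions | Realizability and well-conditioned LSTD matrices |
| IBES (Liu et al., 2026) | Value functions | Coverage, one small Bellman error, predictable residuals |
| ModBE (Lee et al., 2022) | Nested classes | Coverage and one complete class |
| SLOPE (Su et al., 2020) | Estimators | Known ordering and confidence widths |
| A-PBV (van der Laan et al., 2026) | Occupancy ratios | One accurate ratio |
| Theorem 1 | Any selectors | Action coverage and one robust selector |
| Theorem 4 | Any training algorithms | All-policy coverage and one robust algorithm |

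A-PBV is the closest result. It is cheaper than Algorithm 2 when fitted ratios are available, and it does not need $\pi_b$. Theorem 1 applies to methods that return a single bit, including those of Theorem 2, which never fit a ratio. The conditions of the value-based methods are not comparable with ours, because they concern a single reward.

## 5 Conclusion

Methods that are suited to the dynamics can be tuned offline without looking inside them. For OPS methods the worst-case cost is quadratic in the sample size, and such methods exist exactly when occupancy ratios can be learned. For training algorithms under all-policy coverage the cost is nearly linear.

These are sample complexity results. The algorithms make many calls to the candidates, and we have not tested them empirically. We do not claim that the accuracy factors $BH^2$ and $ACH^3$ are optimal. Whether Theorem 4 has an analogue for pessimistic algorithms under partial coverage remains open.

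## Appendix A: Related Work

Turning a distinguisher into a learner is the idea behind learning by refutation (Vadhan, 2017; Kothari and Livni, 2018) and outcome indistinguishability (Dwork et al., 2021). Lemma 1 belongs to this line. The hybrid argument of Kothari and Livni costs order $n^3$ samples, and we use Bessel's inequality to obtain $\tilde O(n^2)$.

It is known that a residual orthogonal to the density ratio gives an unbiased value (Uehara et al., 2020; Kim et al., 2022). Algorithm 2 enforces such a condition without a class of ratios. Van der Laan and Kallus (2026) show that ratio realizability suffices for OPE. The last step in our proof of Theorem 3 is an $L^1$ version of the adjoint validation of van der Laan et al. (2026).

Theorem 2 uses moment matching, as in distribution property estimation (Valiant and Valiant, 2011). Hidden groups of states, which appear in both of our lower bounds, are used by Foster et al. (2022) and Jia et al. (2024).

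Algorithm 3 applies the bisection of Liu et al. (2026) at every state. Richens et al. (2025) and Batra (2026) study what good actions across many goals reveal about dynamics. The reward corrections are the blip functions of Robins (2004), related to the regrets of Murphy (2003). The validation step is a minimum distance estimate (Devroye and Lugosi, 2001).

## Appendix B: Technical Details

### B.1 Proof of Lemma 1

Condition on everything before a probe, so that $g$ and $\Phi$ are fixed. For a given block, let $\phi(p)$ be the probability that $\Phi$ returns $1$ when the labels are independent with means $p_1,\dots,p_n$. The function $\phi$ is multilinear.

Given the block, $t$ and $I$, the variable $U(X_I)$ is a sum of $n$ independent terms in $[-\frac12,\frac12]$, each with mean $\partial_I\phi(p)$. It therefore has mean $n\,\partial_I\phi(p)$ and variance at most $n/4$.

The function $U$ does not use $(X_I,Y_I)$, so this pair is an independent draw of $(X,Y)$. Hence
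$$
\mathbb E\langle U,f-g\rangle
=\mathbb E\big[U(X_I)(Y_I-g(X_I))\big]
=\mathbb E\sum_i\partial_i\phi(p)\,(Y_i-g(X_i))
=\mathbb E\,\frac{d}{dt}\phi(p)=\Delta_\Phi(g).
$$
The last equality integrates over $t\in[-\frac12,\frac12]$.

Given the block and $t$, the variables $(\sigma_i-p_i)/\sqrt{1-p_i^2}$ are orthonormal and centered. Their inner products with $\Phi$ are $\sqrt{1-p_i^2}\,\partial_i\phi(p)$. Bessel's inequality gives
$$
\sum_i(1-p_i^2)(\partial_i\phi)^2\le\operatorname{Var}\Phi\le\tfrac14.
$$
Since $|p_i|\le1/2$, we have $\sum_i(\partial_i\phi)^2\le1/3$. It follows that
$$
\mathbb E\|U\|_2^2=\mathbb E\,U(X_I)^2\le n\,\mathbb E\sum_i(\partial_i\phi)^2+\frac n4\le n.
$$

Call a round *productive* if its audit is accurate and it makes an update. In such a round, $\operatorname{sign}(\hat\Delta_\Phi)\Delta_\Phi(g)\ge1/6$. Clipping cannot increase the distance to $f$, so the new predictor $g'$ satisfies
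$$
\mathbb E\|f-g'\|_2^2\le\|f-g\|_2^2-\frac{2}{6n}\cdot\frac16+\frac{n}{36n^2}=\|f-g\|_2^2-\frac1{36n}.
$$

The squared error lies in $[0,1]$. From any starting point, the expected number of consecutive productive rounds is therefore at most $36n$. By Markov's inequality, the next $72n$ rounds are all productive with probability at most $1/2$. So all $T$ rounds are productive with probability at most $\delta/2$.

Some audit is inaccurate with probability at most $\delta/2$. Outside these two events the algorithm stops at an accurate audit, where $|\Delta_\Phi(g)|<1/4+1/12=1/3$ for every test. By Hoeffding's inequality, each audit needs $O(\log(MT/\delta))$ blocks, shared among the tests. ∎

### B.2 Proof of Theorem 1

Fix $\pi$ and $h$, and condition on $g_{h+1}$, which takes values in $[0,H-h-1]$. Then $Y_h\in[0,BH]$. For $x=(s,a,s')$, the Markov property gives
$$
f_h(x):=\mathbb E^b[Y_h|X_h=x]=\mathbb E[R_h|X_h=x]+\mathbb E^\pi[g_{h+1}(X_{h+1})|S_{h+1}=s'].
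$$
This lies in $[0,H-h]$, so Lemma 1 applies. With probability at least $1-\delta/2$, its conclusion holds for all $\pi$ and $h$.

Let $e_h=(\mathbb E^\pi-\mathbb E^b)[(f_h-g_h)(X_h)]$. The two input laws that define $\Delta_\Phi$ are exactly the laws of a batch under two reward models. These give Bernoulli rewards with means $\frac12\pm(f_h-g_h)/(4BH)$ at step $h$, and zero elsewhere. Under these models,
$$
J(\pi)-J(\pi_b)=\pm e_h/(4BH).
$$
If $|e_h|>4BH\varepsilon$, the robust selector would return $1$ with probability at least $2/3$ under one model and at most $1/3$ under the other. This contradicts $|\Delta_\Phi|<1/3$. Hence $|e_h|\le4BH\varepsilon$.

Return to the true reward. The statistic averaged in step 2 equals
$$
W=\rho_0g_0(X_0)+\sum_h\big(Y_h-g_h(X_h)\big).
$$
Its mean is $\mathbb E^\pi g_0+\sum_h\mathbb E^b(f_h-g_h)$. Telescoping the formula for $f_h$ gives $J(\pi)=\mathbb E^\pi g_0+\sum_h\mathbb E^\pi(f_h-g_h)$. Therefore
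$$
|J(\pi)-\mathbb E^bW|=\Big|\sum_he_h\Big|\le4BH^2\varepsilon.
$$
The variable $W$ lies in an interval of length at most $2BH^2$. Hoeffding's inequality and a union bound over $\Pi$ complete the error bound.

A block costs $n(H+1)$ episodes, and there are $H$ regressions per policy. Different policies can share episodes, which gives the stated count. Since label vectors and seeds are stored, evaluating $g_h$ at a point takes at most $2nT$ selector calls and no call to $g_{h+1}$. The total number of calls is thus polynomial. ∎

### B.3 Proof of Theorem 2

Implicit constants may depend on $\eta$ and $p$, and we identify $\theta$ with $\pm1$. Set
$$
H=\lceil3\log_2n\rceil,\quad \gamma=H^{-p-2},\quad k=\lceil2/\eta\rceil,\quad m=\lceil\gamma^{-4}\rceil,\quad L=\lceil\log_2\gamma^{-2}\rceil,\quad K=\lceil n^2\gamma^4\rceil.
$$
Both $1/\gamma$ and $m$ are polylogarithmic in $n$, and $L<H-1$ for large $n$.

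**A moment-matching distribution.** Let $v_j=j/k$ for $j=1,\dots,k$. The matrix $(v_j^{2l-1})_{l,j\le k}$ is a Vandermonde matrix in $v_j^2$ times an invertible diagonal matrix. So there are numbers $c_j$ with $\sum_j|c_j|=O(\gamma)$ and
$$
\sum_jc_jv_j^{2l-1}=-\gamma^{2l-1},\qquad l=1,\dots,k.
$$
Let $\lambda$ be the probability measure proportional to $\delta_\gamma+\sum_j|c_j|\,\delta_{\operatorname{sign}(c_j)v_j}$. It puts mass $1-O(\gamma)$ on $\gamma$, and its odd moments of order below $2k$ vanish.

**The environments.** Fix a key $\kappa:\{1,\dots,K\}\to\{\pm1\}$. A *card* is a sequence $(z_i,y_i)_{i=0}^m$ of indices and signs. Its *bits* are $\xi_i=y_i\kappa(z_i)$, and $\bar\xi=\frac1m\sum_{i=1}^m\xi_i$.

Under the distribution $G_v$, the indices are uniform, $\xi_0=1$, and $\xi_1,\dots,\xi_m$ have mean $v$, all independently. We call $(z_0,y_0)=(z_0,\kappa(z_0))$ the *hint*. Let
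$$
\nu=\tfrac12(G_\gamma+G_{-\gamma}),\qquad\nu_\theta=\int G_{\theta v}\,\lambda(dv).
$$

Layers $0,\dots,L-1$ each contain a waiting state, starting with $s_0$. Layers $1,\dots,H-1$ contain all cards, and the last transition ends the episode. There are two actions.

- *Reset* leads to a fresh card drawn from $\nu$.
- *Keep* copies the current card, or advances the waiting state. From the last waiting state it leads to a *special* card drawn from $\nu_\theta$.

The policy $\pi$ always keeps. The class $\mathcal E_\theta$ contains these environments for all keys.

**Part 1.** We estimate each $\mathbb E^\pi R_h$ with root mean squared error $O(\gamma)$, for any reward model.

For $h<L$, average $2^{h+1}R_h\mathbf 1\{S_h\text{ is waiting},\,A_h=\text{keep}\}$. This is unbiased, with variance at most $2^L/n$.

For $h\ge L$, take $n$ hints from step $L$ of the reward-free episodes. For a labeled transition that starts at the card $(z_i,y_i)_i$, and a hint $(z',y')$, put
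$$
\Gamma=2R_h\mathbf 1\{A_h=\text{keep}\}\Big(1+\frac{\theta K}{\gamma m}\sum_{i=1}^my_iy'\mathbf 1\{z_i=z'\}\Big).
$$
The estimate is the average of $\Gamma$ over all $n^2$ pairs. It does not use $\kappa$.

Let $r_h$ be the mean reward for keeping, as a function of the card. Averaging over the hint and the action gives
$$
\mathbb E\Gamma=\mathbb E^b\big[r_h(S_h)(1+\theta\bar\xi/\gamma)\big].
$$
The law of $S_h$ is $(1-2^{-h})\nu+2^{-h}\nu_\theta$. Replacing it by $\nu$ changes this expectation by $O(2^{-L}/\gamma)=O(\gamma)$. Under $G_{\pm\gamma}$ we have $\mathbb E|\bar\xi/\gamma\mp1|\le1/(\gamma\sqrt m)\le\gamma$. Hence
$$
\mathbb E\Gamma=\mathbb E_{G_{\theta\gamma}}r_h+O(\gamma)=\mathbb E_{\nu_\theta}r_h+O(\gamma)=\mathbb E^\pi R_h+O(\gamma).
$$

The variance of the average over pairs is at most
$$
\frac{\operatorname{Var}\mathbb E[\Gamma|\text{transition}]+\operatorname{Var}\mathbb E[\Gamma|\text{hint}]}n+\frac{\mathbb E\Gamma^2}{n^2}.
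$$
All indices are uniform, so both conditional means are $O(1/\gamma)$. Jensen's inequality over $i$ gives $\mathbb E\Gamma^2=O(K/\gamma^2)$. The variance is thus $O(\gamma^2)$.

Summing over $h$ estimates $J(\pi)$ with root mean squared error $O(H^{-p-1})$. The average logged return estimates $J(\pi_b)$ at least as well. By Chebyshev's inequality, comparing the two is $H^{-p}$-robust for large $n$.

**Part 2.** Give reward $\mathbf 1\{\bar\xi>0\}$ at the last step and zero elsewhere. Since $m\gamma^2\to\infty$,
$$
J(\pi)=(1+\theta)/2+o(1),\qquad J(\pi_b)=1/2+o(1).
$$
A sound algorithm therefore identifies $\theta$ with probability at least $2/3$ for every key. Draw $\kappa$ uniformly and take $N\le n^{2-\eta}$ episodes. It suffices to show that the two laws of the data are at total variation distance $o(1)$.

The joint law of the actions and indices does not depend on $\theta$. Not counting copies, the drawn cards have at most $N'=NH(m+1)$ positions. Call a position $i\ge1$ of a special card *exposed* if its index occurs at any other position. We exclude two events.

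- *A special card survives to step $H-1$.* This has probability at most $N2^{1-H}=o(1)$.
- *A special card has more than $2k$ exposed positions.* For a given special card, reveal all other positions first, and then its positions $1,\dots,m$ in order. Each repeats an earlier index with conditional probability at most $N'/K$. An exposed position is either such a repeat or the first occurrence of an index repeated later in the card. So more than $2k$ exposed positions require at least $k+1$ repeats. The event has probability at most
$$
N(mN'/K)^{k+1}\le n^{2-\eta-\eta(k+1)}\operatorname{polylog}n=o(1).
$$

Condition on actions and indices outside these events. At an unexposed position $i\ge1$ of a special card, the key entry affects nothing else in the data. Thus $y_i$ is an independent uniform sign.

The rest of the data is determined by the other key entries, the bits of the ordinary cards, and at most $2k$ bits of each special card. A product of $l$ such bits has mean $\theta^l\int v^l\,\lambda(dv)$, which does not depend on $\theta$ for $l\le2k$. These means determine the joint law of the bits. The two conditional laws of the data are therefore identical. ∎

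### B.4 Proof of Theorem 3

Write $w_h=w_h^\pi$, and note that $C\ge1$.

**Part 1.** Sum over $h$ the batch average of $(\hat w_h(X_h)-1)R_h$, and prefer $\pi$ if the sum is positive. When the ratio learner succeeds, this estimates $J(\pi)-J(\pi_b)$ with bias at most $H\gamma$ and variance at most $HC^2/n$. By Chebyshev's inequality, the total failure probability is at most $1/6+1/9<1/3$.

**Part 2.** We construct a list containing a good estimate, and then select from it.

Fix $h$. Imagine running Algorithm 1 with $\beta=1$ and labels $Y\sim\text{Bernoulli}(w_h(X_h)/C)$, so that $f=w_h/C$. Use two tests. The first is built from the selector as in Algorithm 2. The second is
$$
\Phi_g=\mathbf 1\Big\{\sum_i\sigma_i(Cg(x_i)-1)>0\Big\}.
$$

Suppose the conclusion of Lemma 1 holds. As in B.2, the first test gives $|\langle w_h-1,f-g\rangle|\le4\varepsilon$.

The summands of the second test have magnitude at most $C$ and mean $\pm\frac12\langle Cg-1,f-g\rangle$. If this inner product exceeded $4\varepsilon$ in magnitude, Chebyshev's inequality and $n\ge C^2/\varepsilon^2$ would give $|\Delta_{\Phi_g}(g)|\ge1/2$. Hence $|\langle Cg-1,f-g\rangle|\le4\varepsilon$ as well. Subtracting,
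$$
\|w_h-Cg\|_2^2=C\langle w_h-Cg,f-g\rangle\le8C\varepsilon=:\gamma^2.
$$

We cannot draw these labels, but the run uses only $\tilde O(n^2)$ of them and each is a bit. Fix the transitions, side inputs and internal randomness, and run the algorithm on every assignment of the bits. This gives a list $\mathcal W_h$ of functions $Cg$, with $\log|\mathcal W_h|=\tilde O(n^2)$. One assignment is that of the imagined run. So, with probability at least $1-\delta/2$, each $\mathcal W_h$ contains a function $u_h^*$ with $\|u^*_h-w_h\|_1\le\gamma$.

For a sequence $u\in\prod_h\mathcal W_h$, set $u_{-1}=1$ and define
$$
\ell_h(u,\varphi)=\mathbb E^b\big[(u_h(X_h)-\rho_hu_{h-1}(X_{h-1}))\,\varphi(X_h)\big].
$$
Here $\varphi$ ranges over the functions $\operatorname{sign}(u'-u'')$ with $u',u''\in\mathcal W_h$. The Markov property gives $\ell_h(w,\varphi)=0$. Since $\mathbb E^b[\rho_h|X_{h-1}]=1$, it follows that $|\ell_h(u^*,\varphi)|\le2\gamma$.

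With probability at least $1-\delta/2$, a further $\tilde O(B^2C^2n^2/\gamma^2)$ episodes estimate all these quantities to within $\gamma$. Let $\hat w$ be the sequence whose largest estimate, in magnitude, is smallest. Then $|\ell_h(\hat w,\varphi)|\le4\gamma$ for all $h$ and $\varphi$. Taking $\varphi=\operatorname{sign}(\hat w_h-u_h^*)$ gives
$$
\|\hat w_h-u_h^*\|_1=\ell_h(\hat w,\varphi)-\ell_h(u^*,\varphi)+\mathbb E^b\big[\rho_h(\hat w_{h-1}-u^*_{h-1})\varphi\big]\le6\gamma+\|\hat w_{h-1}-u_{h-1}^*\|_1.
$$
Thus $\|\hat w_h-w_h\|_1\le7H\gamma\le20H\sqrt{C\varepsilon}$. The two stages use the stated number of episodes. ∎

### B.5 Proof of Theorem 4

Let $V=H^2$. Fix $\pi$ and $h$, and condition on the later corrections. Along any path, $Z_h$ and each of its suffix sums lie in $[-V,V]$.

**Elicitation.** For $u\in[0,1]^H$, let $\pi_u$ be the deterministic policy that plays the $u_t$-quantile of $\pi_b(\cdot|s)$ at step $t$. Define $Q_h^u$ like $Q_h$, with $\pi_u$ in place of $\pi_b$. Averaging $Q^u_h$ over uniform $u$ gives $Q_h$.

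Fix $u$, a reference action $a_0$, and an action $a\ne a_0$. We estimate
$$
G(s)=Q_h^u(s,a)-Q_h^u(s,a_0)\in[-2V,2V].
$$
Given a bonus function $b$ with values in $[-2V,2V]$, define a test reward as follows.

- Before step $h$, it is zero.
- At step $h$, it is $r$, plus $b(s)$ for action $a_0$, minus $5V$ for actions outside $\{a,a_0\}$.
- At each step $t>h$, it is $r+c_t$, minus $5V$ for any action other than $\pi_u(s)$.

The penalty exceeds any possible gain, so $\pi_u$ is optimal after step $h$. At step $h$, the optimal action values of $a$ and $a_0$ are $Q_h^u(s,a)$ and $Q_h^u(s,a_0)+b(s)$. Both are at least $-3V$, while all others are at most $-4V$.

The test reward lies in $[-6V,3V]$. Rescale it affinely to $[0,1]$ and run an algorithm on a fresh dataset, obtaining $\hat\pi$. Answer "$G(s)\ge b(s)$" if $\hat\pi(a|s)\ge1/2$, and "$G(s)\le b(s)$" otherwise.

A false answer at $s$ means that $\hat\pi$ loses at least $|G(s)-b(s)|/2$ from $s$, in the units of the test reward. For the robust algorithm, therefore,
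$$
\mathbb E\big[|G(S_h)-b(S_h)|\,\mathbf 1\{\text{false answer}\}\big]\le18V\varepsilon.
$$

Start with the interval $[-2V,2V]$ at every state. Bisect $k=\lceil\log_2N\rceil$ times, each time using the current midpoints as $b$ and a fresh dataset. The function $b$ is computed from the previously returned policies. Each final endpoint is either an initial endpoint or a queried bonus. The final midpoint thus has expected absolute error at most $2V2^{-k}+18kV\varepsilon$.

Average the result over $N$ independent values of $u$, which adds expected error at most $2V/\sqrt N$. Do this for every $a\neq a_0$, assign zero to $a_0$, and subtract the $\pi_b$-average at each state. The resulting function $f$ has $f(s,\pi_b)=0$ and $|f|\le4V$. For the robust algorithm,
$$
\mathbb E\|f-\alpha_h\|_1\le2AV\big(18k\varepsilon+4/\sqrt N\big)=:\zeta.
$$

Repeat the procedure $\ell=\lceil\log_2(3H|\Pi|/\delta)\rceil$ times independently, for every algorithm. By Markov's inequality, the resulting list of $M\ell$ functions contains an $f^*$ with $\|f^*-\alpha_h\|_1\le2\zeta$, except with probability $\delta/(3H|\Pi|)$. The dataset for a given repetition and bisection round can be shared across $u$, $a$, algorithms and policies. Elicitation therefore uses $\ell kn$ episodes per step.

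**Validation.** For each pair $f',f''$ in the list, let $\varphi=\operatorname{sign}(f'-f'')$. Both $\alpha_h$ and every listed $f$ are centered under $\pi_b$, so
$$
\mathbb E^b\big[(\varphi(S_h,A_h)-\varphi(S_h,\pi_b))(Z_h-f(S_h,A_h))\big]=\langle\varphi,\alpha_h-f\rangle.
$$
Except with probability $\delta/(3H|\Pi|)$, averages over $N$ fresh episodes estimate all these quantities to within
$$
\zeta'=O\big(V\sqrt{\log(2MH|\Pi|/\delta)/N}\big).
$$
Let $f_h$ be the listed function whose largest estimate, in magnitude, is smallest. With $\varphi=\operatorname{sign}(f_h-f^*)$,
$$
\|f_h-f^*\|_1\le|\langle\varphi,\alpha_h-f_h\rangle|+|\langle\varphi,\alpha_h-f^*\rangle|\le2\|f^*-\alpha_h\|_1+2\zeta'.
$$
Hence $e_h:=f_h-\alpha_h$ satisfies $\|e_h\|_1\le6\zeta+2\zeta'$.

**Error propagation.** Let $W_h(s)=(Q_h+c_h)(s,\pi_b)$ and $W_H=0$. Then
$$
Q_h(s,a)=r(s,a)+\mathbb E[W_{h+1}(S_{h+1})|s,a].
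$$
Put $F_h=Q_h+e_h$. This differs from $f_h$ by a function of the state, and $e_h(s,\pi_b)=0$. Consequently,
$$
W_h(s)=\sum_a\pi_b(a|s)\operatorname{median}\big\{F_h(s,a)-H,\ F_h(s,\pi),\ F_h(s,a)+H\big\}.
$$
The right side is $1$-Lipschitz in $F_h(s,\cdot)$ for the maximum norm. It equals $v_r^\pi(s)$ when $F_h$ is replaced by the action-value function of $\pi$, which takes values in $[0,H]$. Therefore
$$
|W_h-v_r^\pi|(s)\le\max_a\Big\{|e_h(s,a)|+\mathbb E\big[|W_{h+1}-v_r^\pi|(S_{h+1})\,\big|\,s,a\big]\Big\}.
$$
This is the Bellman optimality recursion for the reward $|e|$. By coverage,
$$
|W_0(s_0)-J(\pi)|\le\max_{\pi'}\sum_h\mathbb E^{\pi'}|e_h|\le CH(6\zeta+2\zeta').
$$
Finally, $W_0(s_0)$ is the mean of the statistic averaged by Algorithm 3, whose range is $O(V)$. Hoeffding's inequality with total failure probability $\delta/3$ completes the proof. ∎

### B.6 Proof of Proposition 5

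At steps $1,\dots,H-1$, a state is a pair $(z,y)\in\{1,\dots,K\}\times\{\pm1\}$. Its bit is $y\kappa_h(z)$, where $\kappa_{H-1}\equiv1$. The initial state has a hidden bit $\theta$. Each transition draws a fresh uniform $z$. The action *keep* preserves the bit, and the actions *plus* and *minus* set it. Under uniform $\pi_b$, each bit value has probability at least $1/3$ at every step after the first, so $C=9$.

Draw $\kappa_1,\dots,\kappa_{H-2}$ uniformly. If no index repeats within a layer, the signs $y$ before the last step are independent and uniform. The last bit depends on $\theta$ only if all preceding actions are *keep*. The rewards below are known functions of the actions and the last state. So the laws of $N$ episodes under $\theta=\pm1$ are at total variation distance at most $N3^{1-H}+HN^2/K$.

For $N\le3^{H-3}$ and large $K$ this is below $1/3$, so $\theta$ cannot be identified with probability $2/3$. In each case, sound selection would identify it.

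*Case 1.* Give reward $1$ at the last step if the bit is $+1$, and let $\pi$ always keep. Then $J(\pi)-J(\pi_b)=\theta(1-3^{1-H})/2$, which exceeds $1/4$ in magnitude. One of the two constant selectors is correct.

*Case 2.* Use the same reward and policies. Method $\theta$ weights $R_0$ by $3\cdot\mathbf 1\{A_0=\text{keep}\}$. For $h\ge1$, it weights $R_h$ by $9\cdot\mathbf 1\{A_{h-1}\text{ sets the bit to }\theta,\ A_h=\text{keep}\}$. When the initial bit is $\theta$, this is unbiased for every reward model, and the weighted return is at most $9H$.

*Case 3.* Add reward $1/2$ for *keep* at step $0$, and reward $1$ for *keep* at steps $1,\dots,H-2$. Keeping is then optimal in every state after step $0$. At step $0$, *keep* is optimal if $\theta=+1$ and *plus* is optimal if $\theta=-1$, each by a margin of $1/2$.

Let the two black boxes plan exactly, one for each value of $\theta$, using the true keys and breaking ties toward *keep*. One of them is $0$-robust. Their outputs on the true reward depend on neither the keys nor the true $\theta$, so these outputs give the tuner no information. ∎
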